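\documentclass[10pt]{article}
\usepackage{times}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}

\newcommand{\ran}{\mathrm{Ran}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\argmin}{\operatornamewithlimits{argmin}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{Optimal Rates for Convex Learning of\\ Multiple Tasks and their Structure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ciliberto, Mroueh, Poggio and Rosasco showed that $T$ tasks and the matrix describing their relations can be learned by convex optimization, for any convex loss and any coercive convex penalty on that matrix. They proved that a barrier method with block coordinate steps converges, and left the rate open. We give an alternating method whose error on the unperturbed problem after $N$ iterations is at most $340\,TV_0/N^2$, where $V_0$ is the loss of the zero predictor. The bound needs no smoothness or strong convexity, and it does not depend on the penalty, the kernel, the sample size or the regularization parameter. We also determine the worst-case complexity of deterministic block coordinate methods: up to logarithmic factors, $\min\{\sqrt{T/\epsilon},(T^2/\epsilon)^{1/3},T^2\}$ steps are necessary and sufficient for error $\epsilon V_0$. The alternating method is optimal up to a constant factor for $\sqrt T\le N\le T/\log T$.
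\end{abstract}

\section{Introduction}

Related learning problems can share data, but the way in which they are related is rarely known in advance. A common remedy is to encode the relations among $T$ tasks in a positive semidefinite matrix and to learn it together with the predictors. Ciliberto, Mroueh, Poggio and Rosasco~\cite{cmpr} studied this approach for a general convex loss and a general convex penalty on the matrix, extending~\cite{argyriou,dinuzzo}. Their main result is that the problem has an equivalent convex form, which can be solved to global optimality by a barrier method combined with block coordinate descent. The result is asymptotic, and they name convergence rates as a question for future work.

The difficulty is that the optimal matrix is often singular, and the objective is not smooth near such points. The loss and the penalty may be nonsmooth too. In this generality the available tools give a rate $O(1/N)$ with constants that depend on the instance, or about $T^2\log(1/\epsilon)$ steps by cutting planes.

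We show that a rate $O(T/N^2)$ holds on the whole class of~\cite{cmpr}, with a constant that depends only on the loss of the zero predictor (Theorem~\ref{thm:rate}). The method still alternates a supervised and an unsupervised step. It uses the accumulated structure matrices as a metric, and replaces the barrier of~\cite{cmpr} with their log-determinant. We then determine, up to logarithmic factors and at every small accuracy, how many block steps the best deterministic method needs (Theorem~\ref{thm:complexity}). To our knowledge, neither result was known.

Sec.~\ref{sec:background} recalls the learning problem. Sec.~\ref{sec:main} presents the method and the complexity bounds, and Sec.~\ref{sec:previous} compares them with earlier work. The proofs are in the Appendix.

\paragraph{Notation.} $S^T_{++}\subset S^T_+\subset S^T$ are the positive definite, positive semidefinite and symmetric $T\times T$ matrices, and $\preceq$ is the semidefinite order. We write $A^\dagger$ for the pseudoinverse, $\ip XZ=\tr(X^\top Z)$, $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_1$ for the trace norm. For $A\succeq0$ we set $\|X\|_A^2=\tr(XAX^\top)$. The symbols $c,c',c_0,c_1,\dots$ denote positive absolute constants.

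\section{Background}\label{sec:background}

\subsection{Learning a Separable Kernel}

Consider a matrix-valued kernel $k(x,x')A$, where $k$ is a scalar kernel and $A\in S_+^T$ is the structure matrix. Let $K\in S_+^n$ be the Gram matrix of $k$ on the training inputs, $Y$ the matrix of outputs, and $\lambda>0$. The problem studied in~\cite{cmpr} is
\begin{equation}\label{eq:Q}\tag{$\mathcal Q$}
\min_{C\in\R^{n\times T},\,A\in S_+^T}\ V(Y,KCA)+\lambda\tr(AC^\top KC)+F(A).
\end{equation}
By~\cite[Theorem 3.1]{cmpr}, the substitution of $C$ for $CA$ turns it into the equivalent convex problem
\begin{equation}\label{eq:R}\tag{$\mathcal R$}
\min_{\ran(C^\top KC)\subseteq\ran(A)}\ V(Y,KC)+\lambda\tr(A^\dagger C^\top KC)+F(A).
\end{equation}
The authors add the barrier $\lambda\delta^2\tr(A^{-1})$. They show that the perturbed minimizers approach those of~\eqref{eq:R} as $\delta\to0$, and that for fixed $\delta$ the limit points of block coordinate descent solve the perturbed problem~\cite[Theorem 3.3, Corollary 3.4]{cmpr}.

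We make the following assumptions throughout.
\begin{itemize}
\item The loss $V(Y,\cdot)$ is convex, finite and nonnegative, and a number $V_0>0$ with $V(Y,0)\le V_0$ is known.
\item The penalty $F:S_+^T\to[0,\infty]$ is convex, lower semicontinuous and coercive, and it is finite at some positive definite matrix.
\end{itemize}
For the averaged hinge loss, for example, $V_0=1$. Infinite values of $F$ allow for constraints on the structure.

\subsection{A Saddle Point Formulation}

Factor $K=\widetilde K\widetilde K^\top$ with $\widetilde K\in\R^{n\times\ell}$. For $B,U\in\R^{\ell\times T}$ and $A\in S_+^T$ define $v(B)=V(Y,\widetilde KB/\sqrt\lambda)$ and
\[
L(B,A,U)=v(B)+F(A)+2\ip UB-\|U\|_A^2,\qquad R(B,A)=\sup_U L(B,A,U).
\]
Then $R(B,A)=v(B)+\|B\|^2_{A^\dagger}+F(A)$ if $\ran(B^\top)\subseteq\ran(A)$, and $R(B,A)=\infty$ otherwise.

Minimizing $R$ is problem~\eqref{eq:R}. Indeed, $B=\sqrt\lambda\widetilde K^\top C$ preserves the objective, and $C=(\widetilde K^\top)^\dagger B/\sqrt\lambda$ does not increase it. The point $(CA^\dagger,A)$ has the same value in~\eqref{eq:Q} as $(C,A)$ has in~\eqref{eq:R}. Upper bounds for $R$ therefore apply to both problems.

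The function $R$ is convex, lower semicontinuous and coercive. We fix a minimizer $(B_*,A_*)$ and call its value $R_*$.

\section{Learning the Tasks and their Structure at the Optimal Rate}\label{sec:main}

In Sec.~\ref{sec:barrier} we describe the alternating method and its rate. In Sec.~\ref{sec:complexity} we ask how fast any block coordinate method can be.

\subsection{A Log-Determinant Barrier Method}\label{sec:barrier}

Our building block is an iteration of the alternating direction method of multipliers (ADMM) with a matrix-valued step size. Given a center $(\bar B,\bar U)$, a metric $P\in S_{++}^T$ and a differentiable concave function $\psi$, a \emph{sweep} computes
\begin{align}
B^+&=\argmin_B\ v(B)+\|B-\bar B+\bar UP\|^2_{P^{-1}},\label{eq:sup}\\
A^+&\in\argmin_{A\succeq0}\ F(A)+\|B^++\bar UP\|^2_{(A+P)^{-1}}-\psi(A),\label{eq:unsup}\\
U^+&=(B^++\bar UP)(A^++P)^{-1}.\notag
\end{align}
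The supervised step~\eqref{eq:sup} is multi-task learning with known structure $P$ and a fixed offset in the predictions. The unsupervised step~\eqref{eq:unsup} is a convex problem in a $T\times T$ matrix and does not involve the loss.

\begin{lemma}\label{lem:sweep}
For every $U$ and every $(B,A)$ with $R(B,A)<\infty$, a sweep satisfies
\begin{align*}
L(B^+,A^+,U)-R(B,A)\le{}&\|U-\bar U\|_P^2-\|U-U^+\|^2_{P+A^+}+\ip{\nabla\psi(A^+)}{A^+-A}\\
&+\|B-\bar B\|^2_{P^{-1}}-\|B-U^+A^+\|^2_{P^{-1}}.
\end{align*}
\end{lemma}

The first line shows that the dual metric can grow from $P$ to $P+A^+$ at no cost. If the matrices $A^+$ were bounded below, this would give the usual acceleration for a strongly concave dual. They may be singular, however, and then the primal terms in $P^{-1}$ become large. Algorithm~\ref{alg} pays for those terms with the gradient of a log-determinant, whose own cost telescopes.

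\begin{algorithm}[t]
\caption{\textsc{Accelerated Multi-task Learning}}\label{alg}
\begin{algorithmic}
\State {\bfseries Input:} loss $v$, penalty $F$, bound $V_0$, number of iterations $N$.
\State {\bfseries Initialize:} $B_1=U_1=0$, \ $S_1=A_1=\argmin_{A\succ0}F(A)-24V_0\log\det A$.
\For{$k=2,\dots,N$}
\State $P\gets S_{k-1}/k^2$, \quad $\bar B\gets(1-1/k)^4U_{k-1}A_{k-1}$, \quad $\bar U\gets U_{k-1}$
\State $(B_k,A_k,U_k)\gets$ sweep with $\psi(A)=6V_0(k+3)k^{-2}\log\det(A+P)$
\State $S_k\gets S_{k-1}+k^2A_k$
\EndFor
\State {\bfseries Output:} $(\widehat B_N,\widehat A_N)=\sum_{k\le N}k^2(B_k,A_k)\big/\sum_{k\le N}k^2$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:rate}
Algorithm~\ref{alg} is well defined, and for every $N\ge2$
\[
R(\widehat B_N,\widehat A_N)-R_*\le\frac{340\,T\,V_0}{N^2}.
\]
In particular, the outputs are bounded and all their limit points minimize $R$.
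\end{theorem}

The error is measured on the unperturbed problem, so there is no perturbation parameter to tune and no outer limit to take. The iterations do not depend on the horizon $N$.

\subsection{The Complexity of Block Coordinate Methods}\label{sec:complexity}

To state a lower bound we let a block step be very general.

\begin{definition}
In a \emph{block step}, a method chooses one of the functions $v,F$ and a closed proper convex function $\varphi$ of the same variable. For $F$, the domain of $\varphi$ must lie in $S_+^T$. The sum must attain its minimum for every finite-valued loss or penalty allowed in Sec.~\ref{sec:background}. The method receives a minimizer of the sum and the value of $v$ or $F$ there. It also receives, when one exists, a subgradient of $v$ or $F$ at that point whose negative is a subgradient of $\varphi$.

We denote by $\mathcal N(T,\epsilon)$ the least number of block steps with which a deterministic method, having no other access to $v$ and $F$, can guarantee an output with $R(B,A)-R_*\le\epsilon V_0$ on every instance with $T$ tasks, whichever valid answers it receives.
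\end{definition}

This covers~\eqref{eq:sup} and~\eqref{eq:unsup}, exact block minimization with any convex barrier, proximal steps, and gradient evaluations (take $\varphi$ to be the indicator of a point). In particular it covers both variants of the algorithm of~\cite{cmpr}.

\begin{theorem}\label{thm:complexity}
There are $c,c'$ such that, for $T\ge c'$ and $0<\epsilon\le c$,
\[
\frac{c\,\nu}{\log T}\le\mathcal N(T,\epsilon)\le c'\nu\log^5\frac T\epsilon,
\qquad\text{where}\quad
\nu=\min\Big\{\sqrt{T/\epsilon},\ (T^2/\epsilon)^{1/3},\ T^2\Big\}.
\]
If moreover $\epsilon\ge(\log^2T)/T$, then $c\sqrt{T/\epsilon}\le\mathcal N(T,\epsilon)\le c'\sqrt{T/\epsilon}$.
\end{theorem}

The regimes change at $\epsilon=1/T$ and at $\epsilon=1/T^4$. In terms of rates, the optimal error is about $T/N^2$ for $\sqrt T\le N\le T$, and about $T^2/N^3$ from there until $N$ is close to $T^2$. The theorem rests on the next two results.

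\begin{proposition}\label{prop:upper}
For $T\ge2$ and $\epsilon\le1/T$,
\[
\mathcal N(T,\epsilon)\le c'\min\big\{(T^2/\epsilon)^{1/3}\log^5(T/\epsilon),\ T^2\log(T/\epsilon)\big\}.
\]
\end{proposition}

\begin{proposition}\label{prop:lower}
There is $c$ with the following property. Let $N\ge1$ and $N\log(2N)\le cT^2$. For every deterministic method that uses $N$ block steps there is an instance, with finite Lipschitz loss and penalty, and there are valid answers, for which the output satisfies
\[
R(B,A)-R_*\ge c\,V_0\min\Big\{1,\ \frac T{N^2},\ \frac{T^2}{N^3\log(2N)}\Big\}.
\]
\end{proposition}

The upper bounds of Theorem~\ref{thm:complexity} follow from Theorem~\ref{thm:rate} if $\epsilon\ge1/T$, and from Proposition~\ref{prop:upper} otherwise. The lower bounds follow from Proposition~\ref{prop:lower} with $N=\lceil c_0\nu/\log T\rceil$ and $N=\lceil c_0\sqrt{T/\epsilon}\rceil$ respectively, for $c_0$ small. In the second case $N\log(2N)=O(T)$, so no logarithm is lost.

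\begin{remark}[Scope]
These results count exact block steps, not arithmetic operations. Because of the shift $P$, step~\eqref{eq:unsup} does not keep the closed form that~\cite{cmpr} obtain for Schatten penalties. The methods of Proposition~\ref{prop:upper} compute means of log-concave densities; they serve to identify the complexity and are not meant for practice. The loss in Proposition~\ref{prop:lower} is a general convex function of the predictions, not a sum over their entries.
\end{remark}

\section{Previous Work: Comparison and Discussion}\label{sec:previous}

\paragraph{Alternating Minimization.} The analysis in~\cite{cmpr} extends that of~\cite{argyriou} for the trace norm. Beck~\cite{beck} proved a rate $O(1/N)$ for convex alternating minimization, and Guminov et al.~\cite{guminov} obtained $O(1/N^2)$ by adding momentum. Both bounds contain a Lipschitz constant of a gradient. For the perturbed problem this constant is at least of order $\|A^{-1}\|_{\rm op}$, which diverges as $\delta\to0$ when the optimal structures are singular.

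\paragraph{Spectral Penalties.} For the trace norm and a smooth loss, accelerated proximal gradient has rate $O(1/N^2)$~\cite{jiye}. K\"ummerle, Masak and St\"oger~\cite{kms} recently proved linear convergence of reweighted least squares for trace norm minimization under a null space property. Such results can be stronger than Theorem~\ref{thm:rate} where they apply, but they restrict the loss, the penalty or the data.

\paragraph{Splitting Methods.} ADMM has rate $O(1/N)$ on general convex problems~\cite{heyuan}, and Lemma~\ref{lem:sweep} is a variant of the standard one-step estimate. Varying step sizes give $O(1/N^2)$ when one primal or dual term is strongly convex~\cite{cp,bredies}. Algorithm~\ref{alg} takes its growing weights from that work, but has no strong convexity to use. Lower bounds of order $1/N$ for nonsmooth sums with proximal oracles~\cite{woodworth} let the dimension grow with $N$, so they do not conflict with our bound. Our hard instance uses the resisting oracle of~\cite{ny} and the idea from~\cite{woodworth} of dividing a chain between two functions. The new difficulty is to hide the chain from queries that are full matrices.

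\paragraph{Online Learning and Cutting Planes.} Telescoping log-determinants are standard in online learning~\cite{hak}. Cancelling a large comparator term by a bias in the objective is the ``negative regret'' technique used by Zimmert, Agarwal and Kale~\cite{zak}. The bound $T^2\log(T/\epsilon)$ is an application of the classical center of gravity method~\cite{bubeck}, included to complete the picture. The intermediate bound combines cuts of that kind with exponential weights. Its prior is a norm-exponential density, as in~\cite{ht}, and we bound its variance by an integration by parts in the manner of~\cite{kmp}.

\section{Conclusions}

For every loss and penalty in the framework of~\cite{cmpr}, the tasks and their structure can be learned to error $\epsilon V_0$ with $O(\sqrt{T/\epsilon})$ supervised and unsupervised steps. This is optimal at moderate accuracy, and Theorem~\ref{thm:complexity} gives the optimal number at all higher accuracies up to logarithmic factors. We do not know whether randomization helps, or whether the rate $T^2/N^3$ can be attained by a method as simple as Algorithm~\ref{alg}.

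\clearpage
\appendix
\setcounter{section}{1}\setcounter{theorem}{0}
\section*{Appendix}

Replacing $v(B)$ by $v(\sqrt{V_0}B)/V_0$ and $F$ by $F/V_0$, we assume $V_0=1$ in the proofs of the upper bounds.

\section*{A Log-Determinant Barrier Method}

\begin{proof}[Proof of Lemma~\ref{lem:sweep}]
Let $D=U^+A^+$ and $U'=\bar U+(B^+-\bar B)P^{-1}$. The definition of $U^+$ gives
\[
B^+-D=(U^+-\bar U)P,\qquad U^+-U'=(\bar B-D)P^{-1}.
\]
The optimality conditions of~\eqref{eq:sup} and~\eqref{eq:unsup} give
\begin{align*}
v(B^+)-v(B)&\le-2\ip{U'}{B^+-B},\\
F(A^+)-F(A)&\le\|U^+\|^2_{A^+}-\|U^+\|_A^2+\ip{\nabla\psi(A^+)}{A^+-A}.
\end{align*}
Since $R(B,A)\ge L(B,A,U^+)$, the left side of the lemma is at most
\[
2\ip{U-U^+}{B^+-D}+2\ip{U^+-U'}{B^+-B}-\|U-U^+\|^2_{A^+}+\ip{\nabla\psi(A^+)}{A^+-A}.
\]
The first two terms are respectively equal to
\begin{gather*}
\|U-\bar U\|_P^2-\|U-U^+\|_P^2-\|B^+-D\|_{P^{-1}}^2,\\
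\|B-\bar B\|^2_{P^{-1}}-\|B-D\|^2_{P^{-1}}+\|B^+-D\|^2_{P^{-1}}-\|B^+-\bar B\|^2_{P^{-1}}.
\end{gather*}
Add them and drop the last term.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
A coercive convex function grows at least linearly, so $F$ dominates the log-determinant and every step has a minimizer. Also $S_k\succeq A_1\succ0$. Let $w_k=\sum_{j\le k}j^2$, so that $\widehat A_k=S_k/w_k$. Let $\beta_k=6(k+3)$, $L_k(U)=L(B_k,A_k,U)$ and $e_N=R(\widehat B_N,\widehat A_N)-R_*$.

\emph{The comparison point.} Take $A=(A_*+\widehat A_N)/2\succ0$ and let $B$ minimize $R(\cdot,A)$. By convexity $R(B,A)\le R_*+e_N/2$. From $R(B,A)\le R(0,A)$ and $v\ge0$ we get $\|B\|^2_{A^{-1}}\le1$, and hence $B^\top B\preceq A$.

\emph{One iteration.} Fix $U$ and define
\[
\Psi_k=\|U-U_k\|^2_{S_k}+(k+1)^4\Big\|B-\frac{k^4}{(k+1)^4}U_kA_k\Big\|^2_{S_k^{-1}}.
\]
For $k\ge2$, convexity of the squared norm, $S_k\succeq S_{k-1}$ and $B^\top B\preceq A$ give
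\[
\Psi_k\le\|U-U_k\|^2_{S_k}+k^4\|B-U_kA_k\|^2_{S_{k-1}^{-1}}+\big((k+1)^4-k^4\big)\tr(S_k^{-1}A).
\]
At iteration $k$ we have $k^2(A_k+P)=S_k$ and $\nabla\psi(A_k)=\beta_kS_k^{-1}$. Moreover
\[
k^2\beta_k-\big((k+1)^4-k^4\big)-6w_k=9k^2-5k-1\ge0.
\]
Multiplying Lemma~\ref{lem:sweep} by $k^2$ therefore yields
\begin{equation}\label{eq:onestep}
k^2\big(L_k(U)-R(B,A)\big)\le\Psi_{k-1}-\Psi_k+\beta_k\tr\big(S_k^{-1}(S_k-S_{k-1})\big)-6\tr(\widehat A_k^{-1}A).
\end{equation}
For $k=1$, optimality of $A_1$ gives $F(A_1)-F(A)\le24T-24\tr(A_1^{-1}A)$. Since $\Psi_1\le\|U\|^2_{A_1}+16\tr(A_1^{-1}A)$ and $R(B,A)\ge F(A)$, we obtain
\begin{equation}\label{eq:firststep}
L_1(U)-R(B,A)\le1+24T-\Psi_1-6\tr(\widehat A_1^{-1}A).
\end{equation}

\emph{Summation.} Let $\phi_k=\log\det\widehat A_k-\log\det A$. The inequality $\tr X\ge T+\log\det X$ for $X\succ0$, and the fact that $w_k/k^3$ decreases, give
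\[
-\tr(\widehat A_k^{-1}A)\le\phi_k-T,\qquad
\tr\big(S_k^{-1}(S_k-S_{k-1})\big)\le\phi_k-\phi_{k-1}+3T\log\frac k{k-1}.
\]
Sum~\eqref{eq:firststep} and~\eqref{eq:onestep}. Since $\beta_k+6=\beta_{k+1}$, the terms in $\phi$ add up to $\beta_{N+1}\phi_N-24\phi_1$. Also $\sum_{k=2}^N(k+3)\log\frac k{k-1}\le N-1+4\log N$. We use convexity of $L(\cdot,\cdot,U)$, drop $\Psi_N$, and take the supremum over $U$:
\[
w_N\big(R(\widehat B_N,\widehat A_N)-R(B,A)\big)\le1+\beta_{N+1}\phi_N-24\phi_1+T(6+12N+72\log N).
\]
The left side is at least $w_Ne_N/2$. Since $A\succeq\widehat A_N/2$, we have $\phi_N\le T\log2$. The definition of $A_1$ and $R_*\le1+F(A_1)$ give
\[
-24\phi_1\le F(A)-F(A_1)\le R_*+e_N/2-F(A_1)\le1+e_N/2.
\]
Hence, for $N\ge2$,
\[
(w_N-1)\,e_N/2\le2+T\big(6+12N+72\log N+6(N+4)\log2\big)\le56\,TN.
\]
As $w_N-1\ge N^3/3$, we conclude that $e_N\le336\,T/N^2$. The last claim follows because $R$ is coercive and lower semicontinuous.
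\end{proof}

\section*{Faster Rates at High Accuracy}

\subsection*{Two auxiliary results}

Linear functionals of a log-concave random vector are log-concave. We use three facts from~\cite[Section 5]{lv}. If $X$ is a real log-concave variable with mean zero and standard deviation $\varsigma>0$, then $\Pr(X\le0)\ge1/e$, its density is at most $1/\varsigma$, and $\Pr(|X|>t\varsigma)\le e^{1-t}$ for all $t>0$.

Consider the following game in a Euclidean space with norm $|\cdot|$, for a fixed $\eta>0$. In round $k$ a learner plays $\bar z_k$, receives a point $z_k$ and a number $b_k\ge\eta$, and then keeps or discards the round. The game ends when $m$ rounds have been kept. Put $h_k(z)=|z-\bar z_k|^2-|z-z_k|^2$.

\begin{lemma}\label{lem:game}
There is $c_1$ with the following property. Let $\pi$ be an even log-concave density with covariance at most $\sigma^2I$, and let $\Phi\ge0$. Call $z$ \emph{admissible} if $\pi(\xi+z)\pi(\xi-z)\ge e^{-2\Phi}\pi(\xi)^2$ for all $\xi$. Assume $m\ge c_1(\Phi+1)$ and $\sigma^2\le\eta/(c_1\log^2m)$. Then the learner has a deterministic strategy such that, if some admissible $z_*$ has $h_k(z_*)\ge-b_k$ in all rounds:
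\begin{itemize}
\item[(a)] the game ends within $2m$ rounds;
\item[(b)] every admissible $z$ with $h_k(z)\ge-b_k$ in all discarded rounds satisfies $\sum_{k\ \rm kept}h_k(z)/b_k\le m/16$.
\end{itemize}
\end{lemma}

\begin{proof}
The learner maintains a log-concave weight function, initially $\pi$, and plays the mean $\bar z_k$ of its normalization. Let $g_k=z_k-\bar z_k$ and $x_k(z)=2\ip{z-\bar z_k}{g_k}=h_k(z)+|g_k|^2$. This variable has mean zero.

If its standard deviation exceeds $20b_k$, the learner discards the round and sets the weight to zero where $x_k<-2b_k$. This removes a fraction at least $1/e-1/10\ge1/4$ of the mass. Otherwise the learner keeps the round and multiplies the weight by $\exp(\gamma x_k/b_k)$. By the tail bound and the zero mean, for $\gamma\le1/40$ the mass grows by a factor at most $\exp(c_2\gamma^2)$. Fix $\gamma\in(0,1/40]$ with $(c_2+1)\gamma\le1/32$.

Stop when $m$ rounds of either kind have occurred, and let $m_0$ be the number discarded. The final mass is at most $(3/4)^{m_0}\exp(c_2\gamma^2m)$.

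For a lower bound, consider the symmetric set
\[
\Xi=\{\xi:\ 2|\ip\xi{g_k}|\le|g_k|^2+\gamma\eta\ \text{ for all }k\}.
\]
Since $|g_k|^2+\gamma\eta\ge2|g_k|\sqrt{\gamma\eta}$, we have $\pi(\Xi)\ge1-2m\,e^{1-\sqrt{\gamma\eta}/\sigma}\ge1/2$ for $c_1$ large. Let $z$ be as in (b). For $\xi\in\Xi$ we have $x_k(z+\xi)\ge h_k(z)-\gamma b_k$, so $z+\xi$ survives every cut. Symmetry and the arithmetic-geometric mean inequality give $\pi(z+\Xi)\ge e^{-\Phi}/2$. Comparing the two bounds on the final mass,
\[
\gamma\sum_{k\ \rm kept}\frac{h_k(z)}{b_k}+m_0\log\frac43\le\Phi+\log2+(c_2+1)\gamma^2m\le\frac{\gamma m}{16}
\]
for $c_1$ large. With $z=z_*$ this gives $m_0\log(4/3)\le17\gamma m/16$. Hence $m_0<m$, which proves (a). The same inequality proves (b).
\end{proof}

\begin{lemma}\label{lem:prior}
The density proportional to $e^{-\beta\|X\|_1}$ on $\R^{T\times T}$ has covariance at most $(2T/\beta^2)I$.
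\end{lemma}

\begin{proof}
By scaling take $\beta=1$. Invariance under signed permutations of rows and columns makes the covariance a multiple of the identity, and homogeneity gives $\mathbb E\|X\|_1=T^2$. The unordered singular values have density proportional to $e^{-\sum_is_i}\prod_{i<j}|s_i^2-s_j^2|$ on $\R_+^T$. Integrating by parts against the vector field $(s_i^2)_i$,
\[
\mathbb E\sum_is_i^2=\mathbb E\Big[2\sum_is_i+2\sum_{i<j}\frac{s_i^3-s_j^3}{s_i^2-s_j^2}\Big]\le2T\,\mathbb E\|X\|_1=2T^3,
\]
because each fraction is at most $s_i+s_j$. Divide by $T^2$.
\end{proof}

\subsection*{Proof of Proposition~\ref{prop:upper}}

\paragraph{Preliminaries.} The function $\Omega=\min_AR(\cdot,A)-v$ is finite and convex, so there is $U_*$ with $-2U_*\in\partial v(B_*)$ and $2U_*\in\partial\Omega(B_*)$. Thus $(B_*,A_*)$ minimizes $R(B,A)-v(B)-2\ip{U_*}B$. For fixed $A$ the unique minimizer of this expression is $B=U_*A$, with value $F(A)-\|U_*\|_A^2$. It follows that
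\begin{equation}\label{eq:saddle}
B_*=U_*A_*,\qquad L(B,A,U_*)\ge R_*\quad\text{for all }B,A.
\end{equation}
As before, $\|B_*\|^2_{A_*^\dagger}\le1$.

One block step finds $A_0=\argmin F-\log\det$. After the change of variables $(B,A)\mapsto(BA_0^{-1/2},A_0^{-1/2}AA_0^{-1/2})$ we may assume $A_0=I$. Optimality gives $F(A_*)\ge F(I)+\tr A_*-T$, while $F(A_*)\le R_*\le1+F(I)$. Therefore
\begin{equation}\label{eq:start}
A_*\in\mathcal K:=\{A\succeq0:\tr A\le2T\},\qquad R(0,I)\le R_*+T+1.
\end{equation}

\paragraph{The first bound.} Pad $\widetilde K$ with zero columns so that $\ell\ge T$. Let
\[
s=(T^2/\epsilon)^{1/3}\ge T,\qquad p=\lceil\log_2(2T/\epsilon)\rceil,\qquad\tau=48Tp,\qquad m=\lceil c_3sp^4\rceil\ge\tau.
\]
The method runs $p$ phases. A phase with parameter $\eta>\epsilon$ starts from a point $(B_0,M)$ with
\begin{equation}\label{eq:invariant}
0\prec M\in\mathcal K,\qquad R(B_0,M)\le R_*+\eta,\qquad\tr(M^{-1}A_*)\le\tau.
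\end{equation}
We show that $2m$ sweeps give a point $(B_0',M')$ that satisfies~\eqref{eq:invariant} with $\eta/2$, and has $M'\succeq M/4$. By~\eqref{eq:start} we can start from $(0,I)$ with $\eta=2T$. Then $M\succeq4^{-p}I$ throughout, and the total is $O(sp^5)$ steps, as claimed.

\emph{Step 1: the prior.} Put $U_0=B_0M^{-1}$, so that
\[
L_0(U):=L(B_0,M,U)=R(B_0,M)-\|U-U_0\|_M^2.
\]
By~\eqref{eq:saddle}, $\|U_*-U_0\|_M^2\le\eta$. Let $\mathcal U=\{U:\|U-U_0\|_M^2\le3\eta\}$ and $P=sM$. We identify a pair $(B,U)$ with the Euclidean vector $(BP^{-1/2},(U-U_0)P^{1/2})$.

Let $\Pi$ be an orthogonal projection of $\R^\ell$ of rank $T$ with $\Pi U_0=U_0$. By Cauchy--Schwarz,
\[
\|\Pi B_*P^{-1/2}\|_1\le\|B_*\|_{A_*^\dagger}\,\|A_*^{1/2}P^{-1/2}\|\le\sqrt{\tau/s}.
\]
Since $(I-\Pi)B_*=(I-\Pi)(U_*-U_0)A_*$ and $A_*\preceq\tau M$, we also have
\[
\|(I-\Pi)B_*P^{-1/2}\|^2\le\eta\tau^2/s.
\]
Let $\sigma^2=\eta/(c_1\log^2m)$. We take for $\pi$ the product of the density of Lemma~\ref{lem:prior}, with $\beta=\sqrt{2T}/\sigma$, on the block $\Pi BP^{-1/2}$, and the Gaussian density with covariance $\sigma^2I$ on the other coordinates. Every $(B_*,U)$ with $U\in\mathcal U$ is then admissible for
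\[
\Phi=\beta\sqrt{\tau/s}+\frac{\eta\tau^2/s+3s\eta}{2\sigma^2}=O(sp^2\log^2m).
\]
Here we used $T/\sqrt{s\eta}\le T/\sqrt{s\epsilon}=s$ and $T\le s$. Since $\log m=O(p+\log c_3)$, we have $m\ge c_1(\Phi+1)$ for $c_3$ large.

\emph{Step 2: the game.} Maintain a matrix $S$, initially $M$. In round $k$, perform a sweep with center $\bar z_k$, metric $P$, the penalty $F$ restricted to $\mathcal K$, and $\psi(A)=\mu\tr(S^{-1}A)$, where $\mu=\eta/\tau$. Call the result $(B_k,A_k,U_k)$, and set
\[
z_k=(U_kA_k,U_k),\qquad t_k=\tr(S^{-1}A_k),\qquad b_k=\eta+\mu t_k,\qquad\alpha_k=\frac\eta{mb_k}.
\]
If the learner keeps the round, add $\alpha_kA_k$ to $S$. With $L_k=L(B_k,A_k,\cdot)$, Lemma~\ref{lem:sweep} gives
\begin{equation}\label{eq:round}
L_k(U)-R_*+\mu\tr(S^{-1}A_*)\le h_k(B_*,U)+\mu t_k.
\end{equation}
By~\eqref{eq:saddle}, $h_k(B_*,U_*)\ge-b_k$ in every round. So Lemma~\ref{lem:game} applies, and the game ends within $2m$ rounds.

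From now on $S$ is the final matrix and sums run over kept rounds. Since $S$ only increases, \eqref{eq:round} remains true. We have $\sum\alpha_k(1+t_k/\tau)=1$, so $\tr S\le4T$. We also have $\alpha_kt_k\le\tau/m\le1$, so a kept round raises $\log\det S$ by at least $\log(1+\alpha_kt_k)\ge\alpha_kt_k/2$. Hence
\[
\sum\alpha_kt_k\le2\log\frac{\det S}{\det M}\le2Tp\log4\le\frac\tau{16},
\]
where we used that at most $p-1$ phases have been completed, so that $M\succeq4^{1-p}I$. In particular $\sum\alpha_k\ge15/16$.

Let $\widehat L=\sum\alpha_kL_k/\sum\alpha_k$. Suppose that $U\in\mathcal U$ has $L_k(U)>R_*-\eta/4$ in all discarded rounds. Then $h_k(B_*,U)\ge-b_k$ in those rounds by~\eqref{eq:round}, and Lemma~\ref{lem:game}(b) gives $\sum\alpha_kh_k(B_*,U)\le\eta/16$. Averaging~\eqref{eq:round},
\begin{equation}\label{eq:dichotomy}
\widehat L(U)-R_*+\mu\tr(S^{-1}A_*)\le\eta/4.
\end{equation}
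By~\eqref{eq:saddle} this applies to $U_*$, and it gives $\tr(S^{-1}A_*)\le\tau/4$.

\emph{Step 3: the new point.} By~\eqref{eq:dichotomy}, at each $U\in\mathcal U$ at least one of the concave functions $\widehat L-R_*-\eta/4$ and $L_k-R_*+\eta/4$, for $k$ discarded, is nonpositive. The minimax theorem gives a convex combination $L'$ of $\widehat L$ and the discarded $L_k$, with some weight $\theta$ on $\widehat L$, such that
\[
L'\le R_*+(2\theta-1)\eta/4\quad\text{on }\mathcal U.
\]
Evaluating at $U_*$ shows that $\theta\ge1/2$. On $\mathcal U$, the concave function $(3L'+L_0)/4$ is at most $R_*+7\eta/16-\|U-U_0\|_M^2/4$. It is therefore below $R_*$ on the boundary of $\mathcal U$, while it is at least $R_*$ at $U_*\in\mathcal U$. By concavity it is at most $R_*+\eta/2$ everywhere.

The method knows each $L_k$, and it knows $L_0$ up to a constant. It chooses the combination with $\theta\ge1/2$ that minimizes $\sup_U(3L'+L_0)$. Let $(B',A')$ be the corresponding combination of the points $(B_k,A_k)$, and set
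\[
(B_0',M')=\tfrac34(B',A')+\tfrac14(B_0,M).
\]
Convexity of $L$ in $(B,A)$ gives $R(B_0',M')\le R_*+\eta/2$. Finally $M'\in\mathcal K$ and $M'\succeq S/4\succeq M/4$, so $\tr(M'^{-1}A_*)\le\tau$. This completes the phase.

\paragraph{The second bound.} Let $X_+$ denote the positive part of a symmetric matrix. Define
\begin{gather*}
g(A)=\min_W v(WA^{1/2})+\|W\|^2,\qquad\rho(X)=\frac{(T+1)^2\|X_+\|^2}{2\epsilon},\\
J(A)=g(A)+\min_{A'\succeq0}\{F(A')+\rho(A-A')\}.
\end{gather*}
The function $g$ is the minimum over $B$ of the first two terms of $R$. So $J$ is convex and continuous on $\mathcal K$, and $J(A_*)\le R_*$. At $A\succ0$, two block steps give the minimizers $B=WA^{1/2}$ and $A'$, the value $J(A)$, and the gradient $\nabla\rho(A-A')-A^{-1}B^\top BA^{-1}$.

Put $t=\|(A-A')_+\|$, so that $A\preceq A'+tI$. Convexity of $v$ and $F$, together with~\eqref{eq:start}, gives
\[
0\le R\Big(\frac B{1+t},\frac{A'+tI}{1+t}\Big)-R_*\le\frac{g(A)+F(A')-R_*+(T+1)t}{1+t}\le J(A)-R_*+\frac\epsilon2.
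\]
It thus suffices to minimize $J$ on $\mathcal K$ within $\epsilon/2$. By this display and the choice $A'=I$, the oscillation of $J$ on $\mathcal K$ is $O(T^4/\epsilon)$. In dimension $d$, after $k$ queries at interior points, the center of gravity method has error at most $(1-1/e)^{k/d}$ times the oscillation~\cite[Theorem 2.1]{bubeck}. Here $d\le T^2$, so $O(T^2\log(T/\epsilon))$ steps suffice.\qed

\section*{The Lower Bound}

We use the following result~\cite{hkz}. If a random vector $x$ satisfies $\mathbb Ee^{\ip ax}\le e^{\sigma^2|a|^2/2}$ for all $a$, then for $\Sigma\succeq0$ and $t>0$
\begin{equation}\label{eq:hkz}
\Pr\Big(x^\top\Sigma x>\sigma^2\big(\tr\Sigma+2\sqrt{t\tr\Sigma^2}+2t\|\Sigma\|_{\rm op}\big)\Big)\le e^{-t}.
\end{equation}

\subsection*{Proof of Proposition~\ref{prop:lower}}

Insert dummy steps so that odd steps query $v$ and even steps query $F$. Append two steps that evaluate $v$ and $F$ at the output. There are now $q=2N+2$ steps. On histories that come from no instance, let the method continue arbitrarily. Set
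\[
m=12q,\quad\kappa=\lceil\log(4m^2)\rceil,\quad\Delta=2\kappa+2,\quad r=\lceil4m\Delta/T\rceil,\quad d=T-r.
\]
For $c$ small we have $d\ge T/2$, $rd\ge2m\Delta$ and $\Delta=O(\log T)$. Define $f>0$ by
\[
f^2=\min\{qr,\ d/(c_4q)\},
\]
with $c_4\ge120$ chosen below. We take $n=\ell=r$, $\widetilde K=I_r$ and $\lambda=1$.

\paragraph{The instances.} Given orthonormal $E_1,\dots,E_m\in\R^{r\times d}$, put
\[
X_j=\sum_{i\le j}E_i,\qquad W_j=\sum_{i\le j}(-1)^{i-1}E_i,\qquad Z_j=(I_r,\ fX_j)\in\R^{r\times T}.
\]
For odd $j$ let $B^{(j)}=Z_j/\sqrt r$. For even $j$ let $A^{(j)}=Z_j^\top Z_j+(2-j/m)\operatorname{diag}(0,I_d)$. Define
\begin{align*}
v_j(B)&=\max_{\|\Theta\|\le4}\Big[\ip\Theta B-\max\big\{-4,\ \max_{i\le j,\ i\rm\ odd}\ip\Theta{B^{(i)}}\big\}\Big],\\
F_j(A)&=\max_{G\succeq0,\ \tr G\le4}\Big[\ip GA-\max_{i\le j,\ i\rm\ even}\ip G{A^{(i)}}\Big].
\end{align*}
These functions are convex, Lipschitz and nonnegative on the whole space, and they decrease with $j$. As they are conjugates of closed convex functions, their subgradients are exactly the maximizers $\Theta$ and $G$.

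The instance will be $v=v_m$ and $F=F_m$. It has $v(0)\le4=:V_0$, and the choice $G=I/T$ shows that $F$ is coercive on $S_+^T$. Moreover $v$ vanishes at every $B^{(j)}$ and $F$ at every $A^{(j)}$.

\paragraph{The adversary.} We construct nested subspaces $\mathcal E_j\subseteq\R^{r\times d}$ of dimension $D_j=rd-(j-1)\Delta\ge rd/2$. At time $j$, fix an orthonormal basis $(O_a)$ of $\mathcal E_j$ and draw $E_j=D_j^{-1/2}\sum_a\pm O_a$ with independent uniform signs. The probability space is finite.

If $j\le q$, answer step $j$ using $v_j$ or $F_j$. The required subgradient exists because these functions are finite. Write it in blocks of sizes $r$ and $d$, as $\Theta=(\Theta_1,\Theta_2)$ or $G=(G_{ab})_{a,b\le2}$. Choose $\mathcal E_{j+1}\subset\mathcal E_j$ orthogonal to $E_j$ and, if $j\le q$, also to:
\begin{itemize}
\item for odd $j$, the matrix $\Theta_2$;
\item for even $j$, the matrix $G_{12}+fX_jG_{22}$, and $\kappa$ leading eigenvectors of each of the quadratic forms $H\mapsto\|H\|_Q^2$ on $\R^{r\times d}$, for $Q=G_{22}$ and $Q=X_j^\top X_j$.
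\end{itemize}
These are at most $\Delta$ conditions.

We claim that some outcome satisfies, for all even $j\le q$ and all $j<i\le m$,
\begin{equation}\label{eq:good}
\|X_i-X_j\|^2_{G_{22}}\le\frac{10(i-j)}d\tr G_{22},\qquad\|W_qX_j^\top\|^2\le\frac{c_5q^2}d.
\end{equation}
Here $G$ is the subgradient of step $j$, and $c_5$ does not depend on $c_4$.

\paragraph{Proof of the claim.} Condition on the history through step $j$. Let $H$ be a sum of $E_{j+1},\dots,E_i$ with fixed signs. By successive conditioning, $H$ satisfies the hypothesis of~\eqref{eq:hkz} with $\sigma^2=2(i-j)/(rd)$. The form $\|\cdot\|_Q^2$ has trace $r\tr Q$. Deleting its $\kappa$ leading eigenvalues does not change its value at $H$, and leaves operator norm at most $r\tr Q/\kappa$. So~\eqref{eq:hkz} with $t=\kappa$ gives
\[
\|H\|_Q^2\le10(i-j)\tr Q/d
\]
except with probability $e^{-\kappa}$. Take a union bound over at most $m^2$ events. With probability at least $3/4$, for all even $j\le q$, the first part of~\eqref{eq:good} holds and
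\begin{equation}\label{eq:future}
\|(W_q-W_j)X_j^\top\|^2\le10q^2/d.
\end{equation}

It remains to bound $W_jX_j^\top$. Let $\Gamma_i=D_i^{-1}\sum_aO_aO_a^\top$ be the conditional mean of $E_iE_i^\top$, and let $\varepsilon_i=(-1)^{i-1}$. Then
\[
W_jX_j^\top=\sum_{i\le j}\Big[W_{i-1}E_i^\top+\varepsilon_iE_iX_{i-1}^\top+\varepsilon_i(E_iE_i^\top-\Gamma_i)\Big]+\sum_{i\le j}\varepsilon_i\Gamma_i.
\]
The first sum is a martingale. For every $X\in\R^{r\times d}$ we have $\sum_a\|XO_a^\top\|^2\le r\|X\|^2$, with equality for a basis of the whole space. Hence the first two terms in the bracket have second moments at most $2q/d$ each. The third has second moment
\[
D_i^{-2}\sum_{a<b}\|O_aO_b^\top+O_bO_a^\top\|^2\le2r/D_i\le4/d.
\]
The martingale thus has second moment at most $24q^2/d$ at time $q$. By Doob's inequality, with probability at least $3/4$ its squared norm is at most $96q^2/d$ for all $j\le q$.

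For the second sum, note that $\Gamma_i$ does not depend on the choice of basis. Using a basis of $\mathcal E_i$ that extends one of $\mathcal E_{i+1}$ gives $\|\Gamma_i-\Gamma_{i+1}\|\le2\Delta/D_i$. For even $j\le q$, the second sum therefore has norm at most $2q\Delta/(rd)=O(q/\sqrt d)$. With~\eqref{eq:future}, this proves the claim. Fix such an outcome and take $c_4=\max\{120,c_5\}$.

\paragraph{The answers are valid.} Let $j\le q$ and $H=X_i-X_j$ with $i>j$. If $j$ and $i$ are odd, then $\ip\Theta{B^{(i)}}=\ip\Theta{B^{(j)}}$, because $H\perp\Theta_2$. If they are even, then
\[
\ip G{A^{(i)}-A^{(j)}}=2f\ip{G_{12}+fX_jG_{22}}H+f^2\|H\|^2_{G_{22}}-\frac{i-j}m\tr G_{22}\le0,
\]
by orthogonality, \eqref{eq:good} and $10f^2/d\le1/m$.

So the affine function that supports $v_j$ or $F_j$ at the answer is also a minorant of $v$ or $F$. Since $v\le v_j$ and $F\le F_j$, the reported value and subgradient are correct for the final instance. The subgradient certifies that the reported point is still a minimizer.

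\paragraph{The value of the output.} Let $(B,A)$ be the output. The last two steps show that $v(B)=v_{q-1}(B)$ and $F(A)=F_q(A)$. Put $t=f/(3q)$ and $U=(I_r,\ tW_q)/\sqrt r$. Then $\|U\|^2\le10/9$, since $f^2\le qr$.

For $j\le q$, the inner product $\ip{W_q}{X_j}$ is $1$ if $j$ is odd and $0$ if $j$ is even. Using~\eqref{eq:good}, we get for odd and even $j\le q$ respectively
\begin{gather*}
\ip U{B^{(j)}}=1+\frac{tf}r\le\frac43,\\
\|U\|^2_{A^{(j)}}\le1+\frac{t^2}r\big(f^2\|W_qX_j^\top\|^2+2q\big)\le1+\frac{3t^2q}r.
\end{gather*}
Taking $\Theta=-2U$ and $G=U^\top U$ in the definitions of $v_{q-1}$ and $F_q$,
\[
R(B,A)\ge L(B,A,U)\ge1+\frac{2tf-3t^2q}r=1+\frac{f^2}{3qr}.
\]

\paragraph{The optimal value.} Let $B'$ and $A'$ be the averages of all the $B^{(j)}$ and of all the $A^{(j)}$, $j\le m$. Then $v(B')=F(A')=0$. Let $X_{\rm o}$ and $X_{\rm e}$ be the averages of the $X_j$ over odd and even $j$, so that $\|X_{\rm o}-X_{\rm e}\|^2=2/m$. By convexity of $Z\mapsto Z^\top Z$,
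\[
A'\succeq\Lambda^\top\Lambda,\qquad\Lambda=\begin{pmatrix}I_r&fX_{\rm e}\\0&I_d\end{pmatrix}.
\]
Hence
\[
R_*\le\|B'\Lambda^{-1}\|^2=1+\frac{f^2}r\|X_{\rm o}-X_{\rm e}\|^2=1+\frac{f^2}{6qr}.
\]
The error of the method is therefore at least
\[
\frac{f^2}{6qr}=\frac16\min\Big\{1,\ \frac d{c_4q^2r}\Big\}.
\]
Since $d\ge T/2$, $q\le4N$ and $r=O(1+N\log(2N)/T)$, the proposition follows.\qed

\end{document}
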